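# Eventual Convexity and the Complexity of Chance Constraints Involving Copulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of a separable chance constraint is convex above a probability threshold when the copula and the marginals have suitable generalized concavity properties. We show that these properties also mark the limits of efficient computation. We work with polyhedral constraints, affine data, a common Lipschitz marginal, and probabilities that can be evaluated in polynomial time.

First, over the class of δ-γ-concave copulae, with δ finite and δ ≤ min(γ,0), the best value of van Ackooij's threshold is exact. Above it the problem is solvable in polynomial time. At every level between the infimum of the marginal and the threshold it is NP-hard, even when a constant error in the probability is allowed.

Second, we prove a dichotomy for independent copies of a fixed copula that is tame (for instance analytic or semialgebraic) near (1,…,1). If the copula is 0-γ-concave near that point, there is a fully polynomial approximation scheme at every fixed level, for all marginals that are γ-concave in their upper tail. Otherwise one such marginal makes the problem NP-hard at every level.

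Third, we determine the nonsingular Gaussian copulae that are δ-γ-concave near (1,…,1) for a finite δ. Apart from independence, this requires γ > 1 and that the only dependence be within disjoint pairs of correlation at most −1/√2. For Gaussian copulae of growing dimension and uniform marginals, it is NP-hard to distinguish an attainable probability of 0.99 from one of 0.01.

**Keywords:** Chance constraints; Copulae; Eventual convexity; Generalized concavity; Computational complexity

**AMS Subject Classification:** 90C15; 90C60; 62H05

## 1. Introduction

A separable chance constraint restricts a decision vector $x\in\mathbb R^n$ by
$$\mathbb P[\xi\le g(x)]=C\big(F_1(g_1(x)),\dots,F_m(g_m(x))\big)\ge p. \tag{1}$$
Here $\xi$ is a random vector in $\mathbb R^m$ with marginal distribution functions $F_i$ and copula $C$. The feasible set $M(p)$ is convex for every $p$ if $\xi$ is log-concave and $g$ is concave [13].

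Under weaker assumptions, convexity may still hold for large $p$, a property known as eventual convexity. Henrion and Strugarek proved it for independent components [8] and for log-exp-concave copulae [9]. Van Ackooij [15] introduced δ-γ-concave copulae. He obtained convexity above a threshold $p^*$ determined by the region where the transformed marginals are γ-concave. Later work covers all Archimedean copulae [16], other concavifying transformations [10] and skewed marginals [19].

The purpose of these results is to make (1) computationally tractable, but they do not say what happens when their assumptions fail. Three questions in [15] point to this gap. Is $p^*$ tight? Why should the threshold depend so little on the copula? And is the Gaussian copula δ-γ-concave in its upper tail?

Chance constraints are known to be NP-hard for finite distributions [11], and so is the optimized Bonferroni approximation in general [18]. The result closest in spirit to ours is due to Bodirsky, Jonsson and von Oertzen [3]. They show that linear feasibility becomes NP-hard if one may add arbitrarily many copies of a semialgebraic relation that omits an interval between two of its rational points. A chance constraint, however, is one inequality with a fixed risk budget, and we will see that nonconvexity alone does not prevent efficient approximation. We know of no earlier complexity classification for continuous right-hand sides.

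In this paper we answer the three questions, within the model of section 2.

1. Over the δ-γ-concave copulae with finite $\delta\le\min(\gamma,0)$, the problem passes at $p^*$ from polynomial time to NP-hardness of approximation (Theorem 4.1). The numbers 0.7968… and 0.9075… computed in [15] are such transition points.
2. For independent copies of a fixed tame copula, the level does not affect approximability. Unless P = NP, a fully polynomial approximation scheme exists for all eventually γ-concave marginals if and only if the copula is 0-γ-concave in its upper tail (Theorem 4.3).
3. For finite δ we classify the nonsingular Gaussian copulae in every dimension (Theorem 6.2). With uniform marginals and unrestricted dimension, Gaussian dependence admits no nontrivial constant additive approximation unless P = NP (Theorem 6.4).

In all hard instances the probability is a closed formula or a low-dimensional integral, or is approximated by products of these. The difficulty therefore does not come from numerical integration.

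Section 2 fixes the model and section 3 collects the tools. The general theorems are proved in section 4 and illustrated in section 5. Section 6 treats the Gaussian copula, and section 7 applies the results to time series.

## 2. Notations and Generalized Concavity

Functions of one variable act componentwise on vectors, and $\mathbf 1=(1,\dots,1)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Every copula is nondecreasing and 1-Lipschitz in each argument, and satisfies
$$1-\textstyle\sum_i(1-u_i)\le C(u)\le\min_i u_i .$$

For real $\gamma$ put $H_\gamma(u)=(u^\gamma-1)/\gamma$, with $H_0=\log$. For real δ, a function $f\ge0$ is *δ-concave* if $\{f>0\}$ is convex and $H_\delta\circ f$ is concave on it. This implies δ′-concavity for all $\delta'<\delta$.

**Definition 2.1:** A copula $C$ is *δ-γ-concave* if $v\mapsto C(H_\gamma^{-1}(v))$ is δ-concave on $H_\gamma((0,1])^m$. It is *eventually δ-γ-concave* if this holds on $[b,0]^m$ for some $b<0$.

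Up to an affine change of variables, these are the δ-γ-concavity and the δ-γ-$q$-concavity (for some $q$) of [15]. The log-exp-concave copulae are the 0-0-concave ones.

Suppose all marginals equal $F$ and the $g_i$ are α-concave. Then $F(g_i)=G(h_i)$ with $h_i$ concave, where
$$(h_i,\,G(z))=\big(g_i^\alpha,\ F(z^{1/\alpha})\big),\qquad\big(\log g_i,\ F(e^z)\big),\qquad\big(-g_i^\alpha,\ F((-z)^{1/\alpha})\big)$$
for $\alpha>0$, $\alpha=0$ and $\alpha<0$ respectively, and $G$ is extended to $\mathbb R$ by constants. We work with $G$ directly. A function is called *computable* if it can be evaluated within $\varepsilon$ at a rational point in time polynomial in the length of that point and in $\log(1/\varepsilon)$.

**Definition 2.2:** A *profile* is a nondecreasing, Lipschitz, computable function $G:\mathbb R\to[0,1]$ with $\inf G<\sup G=1$. Its *threshold* is
$$p^*(G,\gamma)=\inf\{p\in(0,1]:\ H_\gamma\circ G\text{ is concave on }\{G>p\}\}.$$

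This is the best threshold that Theorem 4.1 of [15] can give for the parameter γ. We denote by $G_\gamma$ any profile that coincides with $H_\gamma^{-1}$ on some interval $[b,0]$, $b<0$. Thus $p^*(G_\gamma,\gamma)<1$, and the uniform distribution function on $[-1,0]$ is a $G_1$.

**Definition 2.3:** Fix a profile $G$, a family of copulae and a rational $p\in(0,1)$. An instance of the problem $\mathrm{CC}(p)$ consists of

- a polytope $X\subset\mathbb R^n$ given by rational inequalities,
- a rational affine map $h:\mathbb R^n\to\mathbb R^m$,
- an $m$-dimensional copula $C$ of the family,
- a rational tolerance $\eta>0$.

Put $P(x)=C(G(h(x)))$ and $M(p)=\{x\in X:P(x)\ge p\}$. The task is to return $x\in X$ with $P(x)\ge p-\eta$, or to assert correctly that $M(p)=\emptyset$.

A linear objective is handled by adding a bound on it to $X$ and bisecting. We say that $\mathrm{CC}(p)$ is *solvable in polynomial time* if the running time is polynomial in the size of $(X,h)$ and in $\log(1/\eta)$. It has a *fully polynomial approximation scheme* (FPTAS) if the time is polynomial in that size and in $1/\eta$.

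We call $\mathrm{CC}(p)$ *hard with gap $\eta$* if it is NP-hard to distinguish instances where $P(x)\ge p+\eta$ for some $x\in X$ from instances where $P\le p-\eta$ on $X$. The gap is *polynomial* if $1/\eta$ is bounded by a polynomial in the size. Hardness with a polynomial gap excludes an FPTAS unless P = NP.

The parameter γ is rational throughout.

## 3. Tools

### 3.1. Results from the literature

**(T1) Convex minimization** [7, §4.3]. A computable convex function with a known Lipschitz constant on a nonempty rational polytope can be minimized over it within $\varepsilon$. The time is polynomial in the encoding lengths and in $\log(1/\varepsilon)$.

**(T2) Label Cover** [1, 14]. For every $\sigma>0$ there are finite sets $A,B$ for which the following problem is NP-hard. One is given a bipartite graph with edge set $E$ and a map $\pi_e:A\to B$ for each edge. Left vertices $u$ receive labels $a_u\in A$ and right vertices $v$ receive labels $b_v\in B$. An edge $e=(u,v)$ is satisfied if $\pi_e(a_u)=b_v$. One must distinguish the case where some labelling satisfies all edges from the case where every labelling satisfies at most $\sigma|E|$ of them.

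**(T3) Polynomial boundedness** [12]. The real field with restricted analytic functions and real powers is o-minimal and polynomially bounded. In particular, a positive function on $(0,\varepsilon_0)$ that is definable in this structure is at least $\varepsilon^K$ near $0$, for some $K$.

We call a copula *tame* if its restriction to a neighbourhood of $\mathbf 1$ in the unit cube is definable in this structure. Copulae that are analytic or semialgebraic near $\mathbf 1$ are tame. So are the Clayton, Frank, Gumbel and Joe copulae and their nested versions.

### 3.2. A polytope that is either integral or nearly constant

The next lemma uses the long code of [2]. Related hardness results for norm maximization over polytopes are in [4].

**Lemma 3.1:** *Fix an integer $r\ge2$ and $\sigma>0$. Consider rational polytopes $X$ and rational linear maps $t=(t_1,\dots,t_N):X\to[0,1]^N$ with $\frac1N\sum_jt_j=\frac1r$ on $X$. It is NP-hard to distinguish the following cases.*

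- *(Yes) $t(x)\in\{0,1\}^N$ for some $x\in X$.*
- *(No) $\frac1N\sum_j(t_j(x)-\frac1r)^2\le\sigma$ for every $x\in X$.*

**Proof:** Take an instance of (T2). A point of $X$ consists of probability vectors $\mu_u$ on $A$ and $\nu_v$ on $B$, one for each vertex. We require that $\nu_v$ be the image of $\mu_u$ under $\pi_e$ for every edge $e=(u,v)$. For each such edge and each $\omega\in\{1,\dots,r\}^A$ put
$$t_{e,\omega}=\mu_u(\{a:\omega_a=1\}).$$
Then $N=|E|r^{|A|}$. For uniformly distributed $\omega$, the quantity $t_{e,\omega}$ has mean $1/r$ and variance $\frac1r(1-\frac1r)\|\mu_u\|_2^2$.

A labelling that satisfies all edges gives point masses, hence (Yes).

Conversely, take any point of $X$ and draw labels independently from the $\mu_u$ and $\nu_v$. The edge $e$ is satisfied with probability $\|\nu_v\|_2^2$. This is at least $\|\mu_u\|_2^2$, since merging atoms increases the sum of squares. If no labelling satisfies more than $\sigma|E|$ edges, the average of $\|\mu_u\|_2^2$ over the edges is therefore at most $\sigma$. This gives (No). □

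### 3.3. Localizing a failure of convexity

**Lemma 3.2:** *Let $w:[0,1]\to\mathbb R$ be computable and $\Lambda$-Lipschitz with $\Lambda\ge1$. Suppose $w(\frac12)-\frac12(w(0)+w(1))\ge\Delta$, where $\Delta\in(0,1]$ is rational. With $O(\Lambda^3/\Delta^3)$ evaluations of $w$ one finds rationals $0\le a<b\le1$ such that $\kappa:=2\Delta(b-a)^2\ge\Delta^3/(200\Lambda^2)$ and*
$$w(a+t(b-a))\ge(1-t)w(a)+tw(b)+\kappa\,t(1-t)-\frac\kappa{16},\qquad t\in[0,1].$$

**Proof:** The function $f(s)=w(s)+2\Delta s^2$ is $5\Lambda$-Lipschitz, and $f(\frac12)-\frac12(f(0)+f(1))\ge\Delta/2$. Put $e=\Delta^3/(6400\Lambda^2)$. Evaluate $f$ within $e/2$ on a grid of mesh at most $e/(10\Lambda)$. The piecewise affine interpolant $\tilde f$ satisfies $|\tilde f-f|\le e$.

An edge of the lower convex hull of $\tilde f$ gives an affine function $\ell\le\tilde f$ that agrees with $\tilde f$ at two grid points $a<b$, with $a\le\frac12\le b$. Using first the points $a,b$ and then the points $0,1$,
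$$f(\tfrac12)-5\Lambda(b-a)-e\le\ell(\tfrac12)\le f(\tfrac12)-\tfrac\Delta2+e .$$
Hence $b-a\ge\Delta/(20\Lambda)$ and $\kappa\ge32e$.

On $[a,b]$ we have $f\ge\ell-e$, so $f$ lies above its chord minus $2e$. The chord of $2\Delta s^2$ exceeds that function by exactly $\kappa t(1-t)$. Subtracting gives the claim. □

### 3.4. A family of δ-γ-concave copulae

Let $0<\theta<1$, and assume $\theta(m+\gamma)\le1$ if $\gamma>0$. Put $\ell(v)=(1-\theta)\min_iv_i+\theta\sum_iv_i$ and
$$C_{\gamma,\theta}(u)=\begin{cases}H_\gamma^{-1}\big(\ell(H_\gamma(u))\big),&\gamma\le0,\\[2pt] \displaystyle\min_j\ u_j\Big(1+\theta\sum_{i\ne j}(u_i^\gamma-1)\Big),&\gamma>0.\end{cases}$$
For $\gamma=0$ this is the Cuadras–Augé copula [6], a geometric mean of $\min_iu_i$ and $\prod_iu_i$. For $\gamma<0$ it is an Archimax copula [5] with a Clayton generator.

**Lemma 3.3:** *$C_{\gamma,\theta}$ is a copula, and it is δ-γ-concave for $\delta=\min(\gamma,0)$. If $u_1=\min_iu_i>0$, then*
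$$C_{\gamma,\theta}(u)=\Xi\Big(u_1,\ \theta\sum_{i\ge2}H_\gamma(u_i)\Big),\qquad \Xi(s,a)=\begin{cases}H_\gamma^{-1}(H_\gamma(s)+a),&\gamma\le0,\\ s(1+\gamma a),&\gamma>0.\end{cases}\tag{2}$$

**Proof:** Let $V,V_1,\dots,V_m$ be independent and uniform on $[0,1]$. Then $C_{0,\theta}$ is the distribution function of the vector with components $\max(V^{1/(1-\theta)},V_i^{1/\theta})$.

For $\gamma<0$, let $W$ be a gamma variable with $\mathbb Ee^{Wv}=(1+\gamma v)^{1/\gamma}$ for $v\le0$. Then $C_{\gamma,\theta}(u)=\mathbb E\,C_{0,\theta}(e^{WH_\gamma(u)})$ is a mixture of distribution functions.

In both cases the margins are uniform because $\ell(v,0,\dots,0)=v$. Concavity of $\ell$ gives γ-γ-concavity, and (2) is immediate.

Let $\gamma>0$ and $S=\sum_i(u_i^\gamma-1)\ge-m$. The $j$-th term of the minimum is $f(u_j)$, where $f(s)=s(1+\theta S+\theta-\theta s^\gamma)$. On $[0,1]$ we have $f'\ge1-\theta(m+\gamma)\ge0$. So the minimum is attained at $u_*=\min_iu_i$, which proves (2) and shows that the margins are uniform. It also gives
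$$C_{\gamma,\theta}(u)=\big[(1+\theta-\theta m)u_*-\theta u_*^{1+\gamma}\big]+\theta\sum_iu_*u_i^\gamma .$$
The bracket is a nondecreasing function of $u_*$ that vanishes at $0$, hence the distribution function of a measure on the diagonal. Each $u_*u_i^\gamma$ is the distribution function of $(V,\dots,V)$ with its $i$-th entry replaced by $\max(V,V_i^{1/\gamma})$. Thus $C_{\gamma,\theta}$ is a copula.

In the variables $v=H_\gamma(u)$, its logarithm is
$$\min_j\Big[\gamma^{-1}\log(1+\gamma v_j)+\log\Big(1+\theta\gamma\sum_{i\ne j}v_i\Big)\Big],$$
which is concave. □

## 4. Complexity of the Chance Constraint

We first let the copula range over a whole concavity class. For the upper bound, the copula is accessed through an evaluation oracle.

**Theorem 4.1:** *Let $G$ be a profile, let $\delta\le\min(\gamma,0)$ be finite, and put $p^*=p^*(G,\gamma)$. Consider $\mathrm{CC}(p)$ for the family of all δ-γ-concave copulae.*

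1. *If $p>p^*$, the problem is solvable in polynomial time.*
2. *If $\inf G<p<p^*$, it is hard with a constant gap $\eta_0>0$, already for the copulae $C_{\gamma,\theta}$. Moreover, $M(p)$ is nonconvex for some instance with $m=3$.*

**Proof of 1:** We may assume $\delta<0$. Put $\Theta(z)=C(G(z))$ and $p_0=(p+p^*)/2$, and assume $\eta<p-p_0$.

On the box where all $G(z_i)>p_0$, the function $\Theta$ is δ-concave. Indeed, it is a nondecreasing δ-concave function of the concave functions $H_\gamma(G(z_i))$. This box contains $\{\Theta>p_0\}$, so $\{\Theta\ge p'\}$ is convex for $p'>p_0$. This is the argument of [15].

Compute an integer $\beta\ge1$ with $h(X)\subset[-\beta,\beta]^m$. By evaluating $\Theta(\beta\mathbf 1)$ we either certify $M(p)=\emptyset$ or learn that $\Theta(\beta\mathbf 1)\ge p-\eta/4$. In the second case put $p'=p-\eta/2$ and
$$\tau(z)=\min\{s\ge0:\Theta(z+s\mathbf 1)\ge p'\},\qquad z\in[-\beta,\beta]^m .$$
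This function is convex, 1-Lipschitz for the maximum norm, and at most $2\beta$.

For $s<\tau(z)$ we have $\Theta(z+s\mathbf 1)<p'$. The function $s\mapsto\Theta(z+s\mathbf 1)^\delta$ is convex on $[\tau(z),2\beta+1]$, and $\Theta\ge p'+\eta/4$ at the right endpoint. Hence, for $\varepsilon\le1$,
$$\Theta\big(z+(\tau(z)+\varepsilon)\mathbf 1\big)\ge p'+c\,\varepsilon\eta/\beta,$$
where $c>0$ depends only on $p_0$ and δ. Bisection therefore evaluates $\tau$ within $2\varepsilon$ in polynomial time.

Let $\Lambda$ be a Lipschitz constant of $G$. Use (T1) to minimize $\tau\circ h$ over $X$ within $\eta/(4m\Lambda)$. If $M(p)\ne\emptyset$, the minimum is $0$, and the point $x$ found satisfies $P(x)\ge p-3\eta/4$. A final evaluation of $P(x)$ within $\eta/8$ lets us either return $x$ or assert emptiness.

**Proof of 2:** The continuous function $w=H_\gamma\circ G$ is not concave on the open interval $\{G>p\}$. So that interval contains rationals $y<y'$ with
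$$A_1:=\tfrac12\big(w(y)+w(y')\big)=w\big(\tfrac{y+y'}2\big)+2\Delta,\qquad\Delta>0 .$$
Put $A_0=A_1-\Delta<0$. Choose a rational $\vartheta\in(0,1/(2+|\gamma|)]$ so small that $\Xi(G(y),\vartheta A_0)>p$.

The function $\Xi$ is continuous and strictly increasing in both arguments, and $\Xi(p,\vartheta A_0)<p$. Hence some $u^*\in(p,G(y))$ satisfies $\Xi(u^*,\vartheta A_0)=p<\Xi(u^*,\vartheta A_1)$. Since $\inf G<p$, there is a rational $z_0$ for which $u_0=G(z_0)$ is slightly below $u^*$. We obtain $\eta_0>0$ with
$$\Xi(u_0,\vartheta A_0)\le p-\eta_0,\qquad\Xi(u_0,\vartheta A_1)\ge p+\eta_0 .\tag{3}$$
All these quantities depend only on $G$, γ and $p$.

Let $\Lambda'$ be a Lipschitz constant of $w$ on $[y,y']$. Apply Lemma 3.1 with $r=2$ and with $\sigma$ such that $\Lambda'(y'-y)\sqrt\sigma\le\Delta$. Take $m=N+1$ and the copula $C_{\gamma,\theta}$ with $\theta=\vartheta/N$, which is an admissible value. Set
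$$h(x)=(z_0,z_1,\dots,z_N),\qquad z_j=y+t_j(x)(y'-y)\quad(j\ge1).$$
The first coordinate is the smallest, so (2) gives
$$P(x)=\Xi\Big(u_0,\ \frac\vartheta N\sum_{j=1}^Nw(z_j)\Big).$$
In case (Yes), some $x$ has half of the $t_j$ equal to $0$ and half equal to $1$. The average of the $w(z_j)$ is then $A_1$. In case (No), the Cauchy–Schwarz inequality bounds this average, for every $x$, by
$$w\big(\tfrac{y+y'}2\big)+\Lambda'(y'-y)\sqrt\sigma\le A_0 .$$
Hardness now follows from (3).

Finally take $N=2$. The values $h=(z_0,y,y')$ and $h=(z_0,y',y)$ are feasible, and their midpoint is not. □

We now fix a $k$-dimensional copula $C$ and consider the family $C^{\otimes N}$, $N\ge1$, of $N$ independent blocks with copula $C$. Writing $h_j(x)\in\mathbb R^k$ for the $j$-th block of $h(x)$, we have
$$-\log P(x)=\sum_{j=1}^N\psi(h_j(x)),\qquad\psi(z)=-\log C(G(z)).$$

Suppose $G(z)<G(0)=1$ for $z<0$. For small $\varepsilon>0$ we then define the box $D_\varepsilon=\{z\le0:G(z_i)\ge1-\varepsilon\text{ for all }i\}$ and the *convexity defect*
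$$\Delta(\varepsilon)=\max_{y,y'\in D_\varepsilon}\Big[\psi\Big(\frac{y+y'}2\Big)-\frac{\psi(y)+\psi(y')}2\Big]\ge0 .$$

**Theorem 4.2:** *Let $C$ be a computable $k$-dimensional copula and $G$ a profile. Consider $\mathrm{CC}(p)$ for the family $C^{\otimes N}$, at any fixed rational level $p\in(0,1)$.*

1. *If $\psi$ is convex on $[b,\infty)^k$ for some $b$ with $G(b)<1$, the problem has an FPTAS.*
2. *Suppose $G(z)<G(0)=1$ for $z<0$, and that for some $K$ one has $\Delta(\varepsilon)\ge\varepsilon^K$ for all small $\varepsilon$. Then the problem is hard with a polynomial gap.*

**Proof of 1:** We discretize the few nonconvex directions, as is done for indefinite quadratic programs in [17].

Increase $b$ so that it is rational and $1-\frac1{2k}\le G(b)<1$. Then $\psi$ is Lipschitz on $[b,\infty)^k$. Call a block *low* at $x$ if some coordinate of $h_j(x)$ is below $b$. A low block has probability at most $G(b)$. A point of $M(p)$ therefore has at most
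$$K_p=\lfloor\log p/\log G(b)\rfloor$$
low blocks, whatever the value of $N$.

Put $\eta'=\eta/(2kK_p+2)$ and let $h(X)\subset[-\beta,\beta]^m$. By bisection, compute a grid of $O(1/\eta')$ rational points from $-\beta$ to $\beta$ such that $G$ increases by at most $\eta'$ between consecutive points.

Run through all sets $J$ of at most $K_p$ blocks and all grid vectors $w_j\in\mathbb R^k$, $j\in J$. For each choice, use (T1) to solve within $\eta'$ the convex program
$$\min\Big\{\sum_{j\notin J}\psi(h_j(x)):\ x\in X,\ \ h_j(x)\ge w_j\ (j\in J),\ \ h_j(x)\ge b\mathbf 1\ (j\notin J)\Big\},$$
discarding the infeasible ones. There are at most $(N+1)^{K_p}\,O(1/\eta')^{kK_p}$ programs.

Let $x^*\in M(p)$. Take for $J$ its low blocks, and for $w_j$ the vector $h_j(x^*)$ rounded down to the grid. Then $x^*$ is feasible for the corresponding program. Let $x$ be the solution found for that program. Passing from $x^*$ to $x$ lowers the product of the block probabilities over $J$ by at most $kK_p\eta'$. It multiplies the product over the other blocks by at least $e^{-\eta'}$. Hence
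$$P(x)\ge p-(kK_p+1)\eta'=p-\eta/2 .$$
Evaluating $P$ within $\eta/4$ at all candidates completes the algorithm.

**Proof of 2:** We may assume that $K$ is a positive integer. Put $L=\log(1/p)$. Fix a rational $b<0$ with $G(b)\ge1-\frac1{2k}$, so that $\psi$ is Lipschitz on $[b,0]^k$. Take an instance of Lemma 3.1 with $r=2$ and $\sigma=1/16$. Put $\varepsilon=\varepsilon_1/N$, where $\varepsilon_1\le L/(8k)$ is a sufficiently small rational constant. Then $D_{2\varepsilon}\subset[b,0]^k$, and $\psi\le4k\varepsilon$ on $D_{2\varepsilon}$.

Search a grid in $[b,0]^k$ whose mesh is a small multiple of $\varepsilon^K$. Since $k$ is fixed, this takes polynomial time. It yields rational points $y,y'\in D_{2\varepsilon}$ with midpoint defect at least $\varepsilon^K/2$.

Apply Lemma 3.2 to $\psi$ on the segment $[y,y']$, with $\Delta=\varepsilon^K/2$. We get rational points $a,a'\in D_{2\varepsilon}$ and a number $\kappa$ with $N^{-O(1)}\le\kappa\le\varepsilon_1$, such that for $t\in[0,1]$
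$$\psi(a+t(a'-a))\ge(1-t)\psi(a)+t\psi(a')+\kappa\,t(1-t)-\frac\kappa{16}.$$
Set $h_j(x)=a+t_j(x)(a'-a)$ for $j\le N$, and put
$$S=\tfrac N2\big(\psi(a)+\psi(a')\big)\le4k\varepsilon_1\le L/2 .$$
In case (Yes), $\sum_{j\le N}\psi(h_j(x))=S$ for some $x$. In case (No), the average of $t_j(1-t_j)$ is at least $\frac14-\frac1{16}$. The sum is then at least $S+\kappa/8$ for every $x$.

It remains to adjust the level. Add $N_0=\lceil L/\log(1/G(b))\rceil$ further blocks, each with the constant value $(\zeta,0,\dots,0)$. They contribute $T(\zeta)=-N_0\log G(\zeta)$. This function is Lipschitz on $[b,0]$ and takes every value in $[0,L]$ there. By bisection we find a rational $\zeta$ with
$$\big|S+T(\zeta)-(L-\kappa/16)\big|\le\kappa/32 .$$
In case (Yes), some $x$ has $P(x)\ge pe^{\kappa/32}$. In case (No), $P\le pe^{-\kappa/32}$ on $X$. The gap is at least $p\kappa/64$. □

**Theorem 4.3:** *Let $C$ be a computable tame copula, and consider the family $C^{\otimes N}$.*

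1. *If $C$ is eventually 0-γ-concave, then $\mathrm{CC}(p)$ has an FPTAS for every profile with $p^*(G,\gamma)<1$ and every rational $p\in(0,1)$.*
2. *Otherwise, for the profile $G_\gamma$, the problem $\mathrm{CC}(p)$ is hard with a polynomial gap for every rational $p\in(0,1)$.*

*The first assertion does not require tameness.*

**Proof:** In the first case, choose $b$ with $G(b)<1$ close enough to $1$. On $[b,\infty)^k$, the function $\psi$ is a convex nonincreasing function of the concave functions $H_\gamma(G(z_i))$. It is therefore convex, and Theorem 4.2(1) applies.

In the second case take $G=G_\gamma$. If $\Delta(\varepsilon)=0$ for some small $\varepsilon$, the continuous function $\psi$ is convex on $D_\varepsilon$. That would make $C$ eventually 0-γ-concave. Hence $\Delta(\varepsilon)>0$ for all small $\varepsilon$. The function $\Delta$ is definable near $0$, so (T3) gives $\Delta(\varepsilon)\ge\varepsilon^K$, and Theorem 4.2(2) applies. □

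**Remark 4.1:** Within one block, the value of δ has no influence on the convexity threshold in [15]. For independent blocks, Theorem 4.3 singles out $\delta=0$. It also shows that concavity in the upper tail matters at every level, including those at which $M(p)$ is not convex. The degree of the polynomial running time does depend on $p$, through $K_p$.

## 5. Examples

### 5.1. Two exact thresholds

Take $\delta=\gamma=0$ and $\alpha=-1$, as in Examples 5.3 and 5.4 of [15]. Put $s=-1/z$ for $z<0$.

**Example 5.1** For standard exponential marginals, $G(z)=1-e^{-s}$. The second derivative of $\log G$ has the sign of $2(1-e^{-s})-s$. Hence $p^*=0.7968\ldots$ is the positive root of $p=1-e^{-2p}$. Over the log-exp-concave copulae, the problem is solvable in polynomial time for $p>p^*$ and hard with a constant gap for every $p<p^*$.

For standard normal marginals, $G(z)=\Phi(s)$, and the sign is that of $2-s^2-s\varphi(s)/\Phi(s)$. This function decreases on $(0,\infty)$ and vanishes at $s=1.3259\ldots$, so $p^*=0.9075\ldots$. The problem is solvable in polynomial time above $p^*$ and hard with a constant gap at every level in $(\frac12,p^*)$.

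### 5.2. Archimedean copulae

The threshold is governed by the worst copula in the class. A particular family can behave much better below it.

**Proposition 5.2:** *Let $\omega$ be an Archimedean generator that defines a copula in every dimension and is computable on each interval $[c,1]$, $c>0$. Let the profile $G$ be concave on $[b,\infty)$ for some $b$ with $0<G(b)<1$. For these copulae, $\mathrm{CC}(p)$ has an FPTAS at every rational level $p\in(0,1)$.*

**Proof:** The constraint reads $\sum_i\omega(G(h_i(x)))\le\omega(p)$, with $\omega$ convex and decreasing and $\omega(1)=0$. So $\omega\circ G$ is convex on $[b,\infty)$. At a feasible point, at most $\omega(p)/\omega(G(b))$ coordinates lie below $b$.

Run the enumeration of Theorem 4.2(1) with $k=1$ and $\psi=\omega\circ G$, using only grid points where $G$ exceeds about $p/2$. The generator is Lipschitz on compact subsets of $(0,1]$. If $M(p)\neq\emptyset$, some candidate therefore has sum at most $\omega(p)+O(\eta')$. Convexity gives $\omega(p-\eta)\ge\omega(p)+\eta\,\omega(p)/(1-p)$, so it suffices to take for $\eta'$ a small multiple of $\eta$. □

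Thus the independent, Gumbel and Clayton copulae, with a fixed rational parameter, admit an FPTAS at all levels in Example 5.1. The Cuadras–Augé copulae do not, unless P = NP.

### 5.3. Independent Clayton blocks

**Example 5.3** Let $C$ be the $k$-dimensional Clayton copula with rational parameter $\theta>0$, and let $\gamma>0$. Put $\lambda=\theta/\gamma$, $v_i=u_i^\gamma$ and $a_i=v_i^{-\lambda}\ge1$. Then $-\log C=\theta^{-1}\log S$ with $S=\sum_ia_i-(k-1)$.

The Hessian of $\log S$ in $v$ is positive semidefinite exactly when
$$(\lambda+1)\,S\sum_ia_if_i^2\ge\lambda\Big(\sum_ia_if_i\Big)^2\qquad\text{for all }f\in\mathbb R^k.$$
By the Cauchy–Schwarz inequality, this means $\sum_ia_i\ge(\lambda+1)(k-1)$. The condition holds everywhere if $(k-1)\theta\le\gamma$, and it fails near $\mathbf 1$ otherwise.

For independent Clayton pairs with uniform marginals, the problem is therefore convex at every level if $\theta\le1$. If $\theta>1$, it is hard with a polynomial gap at every level.

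## 6. A Characterization of the Gaussian Copula

We do not assume that the Gaussian copula is tame, and we estimate its defect directly. Subscripts on $C$ denote partial derivatives.

**Lemma 6.1:** *Let $C$ be a bivariate copula of class $C^2$ on $(0,1)^2$. Let $G$ be a profile with $G(0)=1$ that is $C^2$ on some interval $[b,0]$, with $G'(0^-)>0$. Assume one of the following.*

- *(A) $\frac{d^2}{du^2}C(u,u)\to\infty$ as $u\uparrow1$.*
- *(B) For some $K\ge1$, $C_{11}(u,1-\varepsilon)\to\infty$ as $\varepsilon\downarrow0$, uniformly for $1-u\in[\varepsilon^K/2,\varepsilon^K]$.*

*Then $\Theta(z)=C(G(z))$ is not δ-concave on any $D_\varepsilon$, for any finite δ. Moreover, $\Delta(\varepsilon)$ is bounded below by a power of $\varepsilon$ for all small $\varepsilon$.*

**Proof:** Under (A), take the diagonal segment where $1-G\in[\varepsilon/2,\varepsilon]$. Under (B), take the horizontal segment given by the assumption. In both cases the segment lies in $D_\varepsilon$, and its length is at least a power of $\varepsilon$.

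The functions $\nabla C$, $G'$ and $G''$ are bounded, and $G'$ is bounded away from zero near $0$. So along the segment $\Theta\to1$, $\Theta'$ is bounded, and $\Theta''\to\infty$, uniformly as $\varepsilon\downarrow0$. For small $\varepsilon$ this gives
$$(H_\delta\circ\Theta)''=\Theta^{\delta-1}\Theta''+(\delta-1)\Theta^{\delta-2}\Theta'^2\ge1 .$$
This excludes δ-concavity. With $\delta=0$, it shows that $\Delta(\varepsilon)$ is at least one eighth of the squared length of the segment. □

**Theorem 6.2:** *Let $C^R$ be the Gaussian copula with a nonsingular correlation matrix $R\ne I$. The following are equivalent.*

1. *$C^R$ is eventually δ-γ-concave for some finite δ.*
2. *$C^R$ is eventually 0-γ-concave.*
3. *$\gamma>1$ and, up to a permutation, $R$ is block diagonal with blocks of size one or two, each block of size two having correlation at most $-1/\sqrt2$.*

*If these conditions fail, some bivariate margin of $C^R$ satisfies $\Delta(\varepsilon)\ge\varepsilon^K$ for the profile $G_\gamma$, for some $K$ and all small $\varepsilon$.*

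**Proof:** Eventual δ-γ-concavity passes to margins. Let $C$ be a bivariate margin with correlation $\rho\ne0$. Put $s=\sqrt{1-\rho^2}$ and $(u_1,u_2)=(\Phi(x),\Phi(y))$ with $x,y\ge0$. Differentiating $C_1=\Phi((y-\rho x)/s)$ gives
$$C_{11}=-\frac\rho s\exp\Big(\frac{x^2}2-\frac{(y-\rho x)^2}{2s^2}\Big),\qquad C_{12}=\frac1s\exp\Big(\frac{y^2}2-\frac{(y-\rho x)^2}{2s^2}\Big).\tag{4}$$
The formulas for $C_2$ and $C_{22}$ follow by symmetry. We also use $\Phi^{-1}(1-\varepsilon)^2\sim2\log(1/\varepsilon)$.

*Case $\rho>0$.* On the diagonal,
$$C_{11}+2C_{12}+C_{22}=\frac{2(1-\rho)}s\exp\Big(\frac{\rho x^2}{1+\rho}\Big)\to\infty,$$
so (A) holds.

*Case $-1/\sqrt2<\rho<0$.* Here $|\rho|<s$, so we can choose $M$ with $|\rho|+1/M<s$. For $y\le x/M$, the exponent of $C_{11}$ in (4) is at least a positive multiple of $x^2$. Hence (B) holds with $K=M^2+1$.

*Case $\rho\le-1/\sqrt2$ and $\gamma\le1$.* Put $u^0=(1-\varepsilon^2,1-\varepsilon/2)$ and $d=(1,-C_1(u^0)/C_2(u^0))$. Both partial derivatives lie in $[\frac12,1]$, so $|d_2|\le2$.

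Consider the segment $u^0+td$ with $|t|\le\varepsilon^2/2$. On it, $C_{22}>0$ and $C_{11}/C_{12}=|\rho|e^{(x^2-y^2)/2}\to\infty$ uniformly. Also $x^2+y^2=O(\log(1/\varepsilon))$. So for some $K$ and all small $\varepsilon$,
$$d^{\mathsf T}\nabla^2C\,d\ge C_{11}-4C_{12}\ge C_{11}/2\ge\varepsilon^K .$$
Since $\nabla C(u^0)\cdot d=0$, the value of $C$ at both endpoints is at least $C(u^0)+\varepsilon^{K+4}/8$.

Let $z,z'\in D_\varepsilon$ be the images of the endpoints under $H_\gamma$. This function is concave for $\gamma\le1$, so $(z+z')/2\le H_\gamma(u^0)$. Therefore $C(G_\gamma((z+z')/2))\le C(u^0)$. Thus $C\circ G_\gamma$ is not even quasi-concave on $D_\varepsilon$, and $\Delta(\varepsilon)\ge\varepsilon^{K+5}$ for small $\varepsilon$.

If any margin falls under one of these three cases, then condition 1 fails and the bound on the defect holds. Otherwise $\gamma>1$, and every off-diagonal entry of $R$ is either zero or at most $-1/\sqrt2$. Suppose that $\rho_{ij}$ and $\rho_{il}$ are both nonzero, for distinct $i,j,l$. A normal vector $Z$ with covariance $R$ then satisfies
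$$\operatorname{Var}(\sqrt2Z_i+Z_j+Z_l)=4+2\sqrt2(\rho_{ij}+\rho_{il})+2\rho_{jl}\le0,$$
which contradicts nonsingularity. So condition 3 holds. This proves $1\Rightarrow3$ and the final assertion.

Now assume condition 3. In a block of size two we have $\rho^2\ge s^2$ and $(y-\rho x)^2\ge y^2+\rho^2x^2$. By (4),
$$0<C_{11}\le s^{-1}e^{-y^2/(2s^2)},\qquad0<C_{12}\le s^{-1}e^{-\rho^2(x^2+y^2)/(2s^2)} .$$
Thus $\nabla^2C\to0$ and $\nabla C\to\mathbf 1$ as $u\to\mathbf 1$. Since $G_\gamma'(0^-)=1$ and $G_\gamma''(0^-)=1-\gamma$, the Hessian of $\log C(G_\gamma(z))$ tends to
$$(1-\gamma)I-\mathbf 1\mathbf 1^{\mathsf T}$$
as $z\uparrow0$. This matrix is negative definite. For a block of size one, $\log G_\gamma$ is concave near $0$. Summing over the blocks gives condition 2, and $2\Rightarrow1$ is trivial. □

**Remark 6.1:** Section 6 of [15] studies log-exp-concavity of the Gaussian copula *density* in the upper tail. Theorem 6.2 shows that no such property passes to the copula: the only nonsingular Gaussian copula that is eventually 0-0-concave is the independent one.

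**Corollary 6.3:** *Let $R\neq I$ be rational and nonsingular, and consider independent copies of $C^R$. Under condition 3 of Theorem 6.2, $\mathrm{CC}(p)$ has an FPTAS at every rational level for all profiles with $p^*(G,\gamma)<1$. Otherwise it is hard with a polynomial gap at every rational level for $G_\gamma$. In particular, every such $R$ is hard for uniform marginals.*

**Proof:** Bivariate Gaussian copulae are computable, by truncating the domain and integrating the Taylor series of the density. The first assertion follows from Theorem 4.3(1). For the second, apply Theorem 4.2(2) to the margin given by Theorem 6.2, and set the other coordinates of each block equal to $0$. □

When the blocks are allowed to grow, the hardness becomes as strong as it can be for a constant error.

**Theorem 6.4:** *Fix rationals $\rho\in(0,1)$ and $\eta\in(0,\frac12)$. Let $G$ be a profile with $cs^a\le1-G(-s)\le c's^a$ for all small $s\ge0$, where $a,c,c'>0$. Consider Gaussian copulae with nonsingular correlation matrices whose off-diagonal entries lie in $\{0,\rho\}$. It is NP-hard to distinguish instances where $P(x)\ge1-\eta$ for some $x\in X$ from instances where $P\le\eta$ on $X$.*

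**Proof:** Fix an integer $r\ge8\log(1/\eta)/\eta$, so that $\eta r\ge2$. Apply Lemma 3.1 with $\sigma=1/(8r^2)$. By repeating coordinates, we may assume that $N$ is large.

We use $N$ independent blocks, each of $k=N^\ell$ variables with common correlation $\rho$. The integer constant $\ell$ is chosen below. The maximum of a block of normal scores has the law of
$$Z=\sqrt\rho\,W+\sqrt{1-\rho}\,\max_{i\le k}Y_i,$$
with $W,Y_1,\dots,Y_k$ independent and standard normal. If all coordinates of $h$ in a block equal $-s$, the block is violated with probability
$$V(s)=\mathbb P\big[Z>\Phi^{-1}(G(-s))\big]\ge1-G(-s).$$
The function $V$ is nondecreasing and $O(k)$-Lipschitz, and $V(0)=0$. Conditioning on $W$ expresses it as a one-dimensional integral, which quadrature evaluates within $N^{-2}$ in polynomial time. By scanning a grid we find a rational $s_0$ with
$$\frac{\eta r}{2N}\le V(s_0)\le\frac{\eta r}N .$$
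Note that $s_0\to0$ as $N\to\infty$.

We claim that, for a suitable $\ell$ and all large $N$,
$$V\big(s_0/(2r)\big)\ge V(s_0)/2 .\tag{5}$$
Let $x_0\le x_1$ be the values of $\Phi^{-1}(G(-s))$ at $s_0$ and at $s_0/(2r)$. Since $\mathbb P[\max_iY_i>\sqrt{\log k}]\to1$ and $\mathbb P[W\ge0]=\frac12$, while $V(s_0)\to0$, we have
$$x_0\ge\sqrt{(1-\rho)\log k}.$$
The tail assumption gives $\bar\Phi(x_1)\ge\bar\Phi(x_0)/A$ with $A=(2r)^ac'/c$. Also $\bar\Phi(x_1)\le e^{-x_0(x_1-x_0)}\bar\Phi(x_0)$. Hence
$$d:=\frac{x_1-x_0}{\sqrt\rho}\le\frac{\log A}{\sqrt{\rho(1-\rho)\,\ell\log N}} .$$

Define $w$ by $\bar\Phi(w)=V(s_0)$. Then $0\le w\le\sqrt{2\log N}$. The probability $\mathbb P[Z>x_1]$ is that of the event $\{Z>x_0\}$ after $W$ is shifted by $-d$. By the Neyman–Pearson lemma, among events of probability $\bar\Phi(w)$, the shifted probability is smallest for $\{W>w\}$. Since $\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$, we obtain
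$$V\big(s_0/(2r)\big)\ge\bar\Phi(w+d)\ge e^{-d(w+d+1)}\,V(s_0).$$
For a sufficiently large constant $\ell$ we have $d(w+d+1)\le\log2$, which proves (5).

Give all coordinates of block $j$ the value $-s_0t_j(x)$. Then $P(x)=\prod_j(1-V(s_0t_j(x)))$.

In case (Yes), some $x$ has $N/r$ of the $t_j$ equal to $1$ and the others equal to $0$. So $P(x)\ge1-\eta$.

In case (No), Chebyshev's inequality shows that at least $N/2$ of the $t_j$ are at least $1/(2r)$. By (5),
$$P(x)\le\exp\Big(-\frac N2\cdot\frac{\eta r}{4N}\Big)\le\eta .\qquad\square$$

The theorem covers affine $g$ with uniform marginals, with truncated normal marginals, or with beta marginals whose parameters are rational and at least one. All these marginals are log-concave. With normal marginals, the same problems are convex at every level [13].

## 7. An Application to Time Series

In the energy problems that motivate [15], the components of $\xi$ are successive values of load or wind, and independent blocks are not a natural model. The lower bound does not need them.

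Recall that the strong mixing coefficient $\mu(d)$ of a stationary sequence is the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$, over events $A$ determined by the times up to $0$ and events $B$ determined by the times from $d$ on.

**Proposition 7.1:** *Let $(\xi_t)$ be strictly stationary with a continuous marginal and $\mu(d)=O(d^{-c})$ for some $c>0$. Suppose that $G$ and the copula of some fixed finite subvector satisfy the hypotheses of Theorem 4.2(2). For the copulae of $(\xi_1,\dots,\xi_m)$, $m\ge1$, the problem $\mathrm{CC}(p)$ is hard with a polynomial gap at every rational level.*

**Proof:** Take a hard instance from Theorem 4.2(2), with $N'$ blocks and gap $\eta$. Place its blocks on translates of the subvector separated by $d$ time steps. At all other times put $h_t=0$, which makes the inequality hold almost surely.

By induction on the number of blocks, the new probability differs from the old one by at most $N'\mu(d)$, uniformly in $x$. A polynomially large $d$ makes this at most $\eta/2$. □

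**Example 7.2** Take a stationary Gaussian autoregression of order one, with a rational coefficient $\rho$, $0<|\rho|<1$. Transform it to have uniform or truncated normal marginals, and let $g$ be affine. The sequence mixes geometrically, and its normal scores have correlation $\rho^2>0$ at lag two. So condition (A) of Lemma 6.1 holds. For this single process and any fixed level, say $p=0.99$, there is no FPTAS unless P = NP.

## 8. Conclusions and Perspectives

Generalized concavity of copulae was introduced as a sufficient condition for convexity. In the model studied here it also describes what can be computed. Over a concavity class, the known threshold separates polynomial time from NP-hardness. For independent copies of a tame copula, 0-γ-concavity in the upper tail decides approximability at all levels at once. Among the nonsingular Gaussian copulae, only independence and disjoint, strongly negatively correlated pairs have this property.

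Three questions remain open. Theorem 4.2 is silent when the defect is positive but not bounded below by a power of $\varepsilon$. Theorem 6.2 does not cover $\delta=-\infty$, that is, quasi-concavity. Finally, Proposition 7.1 gives only the lower bound for time series, and a matching algorithm for Markov copula models would be of direct use in multi-period planning.
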